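\documentclass{article}

\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[british]{babel}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\smallskip\textbf{Proof.}}{\hfill$\blacksquare$\par\smallbreak}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\qvar}{{q\text{-var}}}
\newcommand{\step}[1]{\smallbreak\textit{#1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Large Deviations for Brownian Rough Paths with~Small~$L^2$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We condition a $d$-dimensional Brownian motion on a fixed time
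  interval to have squared $L^2$-norm at most~$\eps$, and ask how its
  stochastic integrals behave as $\eps\downarrow0$.  For $d=1$, a result
  of Voss gives a large deviation principle for the path in the topology
  of pointwise convergence, which is too weak for this purpose.  We show
  that in every dimension the graph of the Brownian rough path, taken up
  to reparametrisation, satisfies a large deviation principle in
  $p$-variation for $2<p<3$.  Where the rate is finite it equals, up to
  an additive constant, half the squared length of the iterated It\^o
  integral in the trace norm.  We deduce an explicit rate function for
  the end point and L\'evy's area, and a large deviation principle for
  differential equations with smooth bounded coefficients whose noise
  is confined to a thin $L^2$-tube around a Cameron-Martin path.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

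\section{Introduction}

Exponential Tauberian theorems give access to the behaviour of Brownian
motion in small $L^2$-balls.  Let $B$ be a standard Brownian motion
in~$\R^d$, started at~$0$, fix $T>0$ and put
\[
  X=\int_0^T|B_t|^2\,\dd t,\qquad P_\eps=P(\,\cdot\mid X\leq\eps).
\]
The Cameron-Martin formula
$E(\e^{-\lambda X})=\cosh(T\sqrt{2\lambda})^{-d/2}$ and De~Bruijn's
theorem \citep[in the form of][theorem~1]{Voss09} give the classical
limit
\begin{equation}\label{smallball}
  \lim_{\eps\downarrow0}\eps\log P(X\leq\eps)=-d^2T^2/8.
\end{equation}
By applying the Tauberian theorem on cylinder sets,
\citet[theorem~2]{Voss09} obtained the following large deviation
principle (LDP).  All LDPs in this text have speed~$1/\eps$.

\begin{theorem}\label{voss}
  Let $d=1$.  In the space of all functions $\omega\colon[0,T]\to\R$
  with $\omega_0=0$, with the topology of pointwise convergence, the
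  laws of $B$ under $P_\eps$ satisfy the LDP with good rate function
  \[
    \omega\mapsto
    \frac18\Bigl(T+2\sum_{0<t<T}\omega_t^2+\omega_T^2\Bigr)^2-\frac{T^2}8.
  \]
\end{theorem}

The path is not rescaled here: a narrow spike of height one has a cost of
the same exponential order as the conditioning itself.  As Voss points
out, the spikes prevent the result from holding in the space of
continuous functions.  Pointwise convergence, on the other hand, does not
control stochastic integrals.  This raises the question which we answer
here: what are the large deviations under $P_\eps$ of L\'evy's area, of
stochastic line integrals, and of differential equations driven by~$B$?

The answer is expressed by the matrix-valued It\^o integral
$M_t=\int_0^tB_s\otimes\dd B_s$.  In section~2 we regard time, position
and area together as a curve without a preferred parametrisation, and we
prove an LDP for this curve in rough path topology.  The rate is finite
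on an explicit class of curves, where it equals
\[
  \tfrac12L^2-\tfrac18d^2T^2,
\]
and $L$ is the trace norm length of the path which corresponds to~$M$.
For $d=1$ this explains the square in theorem~\ref{voss}.  For $d\geq2$
the spikes can have any rectifiable shape, and there is a second kind of
deviation at the same speed, in which the path stays near the origin and
gathers area by fast rotation.  In section~3 we find the rate function
for the end point and the area, together with the unique optimal curve,
and we treat differential equations and a line integral.

Among earlier results, those of \citet{ALS26} and \citet{Sch26} concern
the same conditioning, after Brownian scaling.  They identify the typical
local behaviour, which is that of an Ornstein-Uhlenbeck process; the
second paper covers all dimensions and general confining potentials.
Stochastic integrals under small ball conditioning go back to the support
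theorem of \citet{SV72}.  \citet{LZ99} bound conditional exponential
moments of iterated integrals, and \citet{FLS06} prove convergence in
probability of the Brownian rough path conditioned on shrinking uniform
tubes.  The rough path LDP of \citet{LQZ02} is for small noise, and its
rate is finite only on Cameron-Martin paths.  \citet{BMT23} study the
long time large deviations of the area of a linear diffusion.  We know of
no earlier LDP for the conditioned rough path.

Several of our tools are borrowed.  Spaces of curves which retain
instantaneous excursions appear in \citet[chapter~15]{Whitt02}, and
$p$-variation metrics up to reparametrisation in \citet{CF19}.  Bounding
a variation norm by counting oscillations is a standard device
\citep[see for example][]{PX88}.  That a fast, rotating
Ornstein-Uhlenbeck process produces area in the limit is the mechanism
studied by \citet{FGL15}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

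\section[Rough Paths with Small Norm]{Rough Paths with Small $L^2$-Norm}

This section contains the main result and its proof.  For $v,w\in\R^d$ we
write $v\otimes w=vw^\top$ and
$v\wedge w=\frac12(v\otimes w-w\otimes v)$, and $\so(d)$ is the space of
antisymmetric matrices.  Matrices carry the inner product
$\langle G,H\rangle=\tr(G^\top H)$, and all Euclidean norms are written
as~$|\cdot|$.  The trace norm, that is the sum of the singular values, is
\[
  \|H\|_*=\max\bigl\{\langle O,H\rangle\bigm|O\text{ orthogonal}\bigr\}.
\]
It satisfies $\|H^\top\|_*=\|H\|_*$ and $\|v\otimes w\|_*=|v||w|$, and
$\tr H=\|H\|_*$ holds exactly when $H$ is symmetric and positive
semidefinite.  Since $v\otimes v-w\otimes w$ is the symmetric part of
$(v-w)\otimes(v+w)$, we have
\begin{equation}\label{square}
  |v-w|\,|v+w|\leq\sqrt2\,|v\otimes v-w\otimes w|.
\end{equation}
L\'evy's area is $A_t=\int_0^tB_s\wedge\dd B_s$, so that
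$M_t=\frac12(B_t\otimes B_t-t\,\Id)+A_t$.

By a \emph{path} we now mean a continuous map $z=(\tau,x,a)$ from a
compact interval, usually $[0,1]$, to $\R\times\R^d\times\so(d)$ which
starts at~$0$ and for which $\tau$ is non-decreasing with final
value~$T$.  The Fr\'echet distance is
\[
  \rho(z,z')=\inf_\varphi\|z-z'\circ\varphi\|_\infty,
\]
where $\varphi$ runs through the increasing homeomorphisms between the
parameter intervals.  We identify paths at distance zero, which differ
only by reparametrisation and pauses, and obtain the space $\CC$ of
\emph{curves}.  The random curve we study is
\[
  Z=(t,B_t,A_t)_{0\leq t\leq T}.
\]

For rough paths we follow \citet{FV10}.  The set $\R^d\times\so(d)$ is a
group with product $(x,a)(x',a')=(x+x',a+a'+x\wedge x')$.  Its
Carnot-Carath\'eodory norm $\|(x,a)\|$ is symmetric, subadditive and
homogeneous under Brownian scaling.  It is at least $|x|$ and is
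comparable to $|x|+|a|^{1/2}$.  We write $\bx=(x,a)$, $\bB=(B,A)$ and
$\bx_{u,v}=\bx_u^{-1}\bx_v$.  The $p$-variation distance is
\[
  d_p(\bx,\by)=\sup_{u_0<\dots<u_n}
  \Bigl(\sum_j\|\bx_{u_{j-1},u_j}^{-1}\by_{u_{j-1},u_j}\|^p\Bigr)^{1/p},
\]
and $\|\bx\|_{p\text{-var}}$ is the distance from the constant path.  We
need the following interpolation property
\citep[chapters 5 and~8]{FV10}: if $2<q<p$ and $\bx^n\to\bx$ uniformly,
then
\begin{equation}\label{interpol}
  \sup_n\|\bx^n\|_\qvar\leq R
  \quad\Longrightarrow\quad
  \|\bx\|_\qvar\leq R\ \text{ and }\ d_p(\bx^n,\bx)\to0.
\end{equation}
For $2<p<3$ let $\CC_p$ consist of the curves with $\|\bx\|_\qvar<\infty$
for some $q\in(2,p)$, with the metric
\[
  \rho_p(z,z')=\inf_\varphi\bigl(\|\tau-\tau'\circ\varphi\|_\infty
     +d_p(\bx,\bx'\circ\varphi)\bigr).
\]
This is well defined on curves by~\eqref{interpol}.  The inclusion
$\CC_p\to\CC$ is continuous, and $Z\in\CC_p$ almost surely.

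Finally, the counterpart of $M$ for a path $z$, and its length, are
\[
  m=\tfrac12(x\otimes x-\tau\,\Id)+a,\qquad
  L(z)=\sup_{u_0<\dots<u_n}\sum_j\|m_{u_j}-m_{u_{j-1}}\|_*.
\]
If $L(z)<\infty$, then $a$ and $x\otimes x$ have bounded variation.
By~\eqref{square}, so has $x$ on every compact interval on which it has
no zero.  We call $z$ \emph{admissible} if $L(z)<\infty$ and if, on every
such interval, $\tau$ is constant and $\dd a=x\wedge\dd x$.  The last two
conditions together say that $\dd m=x\otimes\dd x$ there.

\begin{theorem}\label{main}
  Let $d\geq1$ and define $I\colon\CC\to[0,\infty]$ by
  \[
    I(z)=\begin{cases}
      \frac12L(z)^2-\frac18d^2T^2,&\text{if $z$ is admissible, and}\\
      \infty&\text{otherwise.}
    \end{cases}
  \]
  \begin{itemize}
  \item[a)] The laws of $Z$ under $P_\eps$ satisfy the LDP in
    $(\CC,\rho)$ with good rate function~$I$.
  \item[b)] For $2<p<3$ all admissible curves lie in $\CC_p$, and the
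    LDP holds in $(\CC_p,\rho_p)$ with the same good rate function.
  \end{itemize}
\end{theorem}

Before giving the proof we rewrite the length.  The variation measure of
a continuous real function of bounded variation gives no mass to a level
set of the function.  Hence $\dd(x\otimes x)$ vanishes on $\{x=0\}$, and
admissible curves satisfy
\begin{equation}\label{split}
  L(z)=\int_{\{x=0\}}\bigl\|\tfrac12\Id\,\dd\tau+\dd a\bigr\|_*
      +\int_{\{x\neq0\}}|x|\,|\dd x|.
\end{equation}
The two terms belong to the two kinds of deviation mentioned in the
introduction.  For $d=1$ we find that $2L(z)$ is $T$ plus the total
variation of~$x^2$.  A spike to height $\omega_t$ and back adds
$2\omega_t^2$ to this, and one at time $T$ which does not return
adds~$\omega_T^2$, in agreement with theorem~\ref{voss}.  That theorem is
not a formal consequence of theorem~\ref{main}, because evaluation at a
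fixed time in $(0,T)$ is not continuous for~$\rho$.  On the other hand,
the supremum of the path and its iterated integrals are continuous
on~$\CC_p$.  The restriction $p>2$ is necessary, since $B$ has infinite
$2$-variation.

\begin{proof}
Steps 1 and 2 give exponential tightness, step~3 the local upper bound,
and steps 4 and~5 the local lower bound.  We let $B$ run for all times
$t\geq0$ and write $C$ for constants which may change from line to line.
Both upper estimates use the exponential inequality
\begin{equation}\label{bernstein}
  P\bigl(\sup\nolimits_tN_t\geq b,\ \langle N\rangle_\infty\leq u\bigr)
  \leq\e^{-b^2/(2u)},\qquad b,u>0,
\end{equation}
for continuous local martingales $N$ with $N_0=0$.

\step{Step 1: the cost of one oscillation.}
Let $\sigma=\inf\{t\mid\|\bB_t\|=1\}$ and, for $y\in\R^d$, let
$Q=\int_0^\sigma|y+B_t|^2\,\dd t$.  We claim that there is a $c_1>0$,
depending on $d$ but not on~$y$, with
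\begin{equation}\label{onestep}
  E(\e^{c_1/Q})\leq2\qquad\text{and}\qquad E(\e^{c_1/\sigma})\leq2.
\end{equation}
The second bound follows from the first, because $Q\leq\sigma$ for $y=0$.

Put $w=y+B$ and
\[
  N_t=\int_0^tw_s\otimes\dd B_s
  =\tfrac12(w_t\otimes w_t-y\otimes y-t\,\Id)+y\wedge B_t+A_t,
\]
and let $\theta=\sqrt Q+\sup_{t\leq\sigma}|N_t|$, which is positive.  We
first bound $\theta$ from below by a constant.  Taking the trace gives
$|w_t|^2\geq td-2\theta\sqrt d\geq t-2\theta$ for
$2\theta\leq t\leq\sigma$.  If $\sigma>4\theta$, this would imply
$Q\geq2\theta^2$, which is impossible.  Thus $\sigma\leq4\theta$.  The
symmetric part of $N$ and~\eqref{square} now give a constant
$C_0=C_0(d)$ with
\[
  |B_t|\,|B_t+2y|\leq C_0\theta\qquad\text{for all }t\leq\sigma.
\]
If $|y|^2\leq C_0\theta$, this implies $|B_t|\leq3\sqrt{C_0\theta}$.  If
$|y|^2>C_0\theta$, it shows that $|B_t|$ never equals $|y|$.  By
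continuity we then have $|B_t|<|y|$, and so
$|B_t|^2\leq|B_t||y|\leq C_0\theta$.  In both cases
$|B_t|^2+|y||B_t|\leq C\theta$.  The antisymmetric part of $N$ gives
$|A_t|\leq C\theta$, and therefore $1=\|\bB_\sigma\|^2\leq C\theta$.

We have shown that $\theta\geq2c_0$ for some $c_0=c_0(d)>0$.  If
$Q\leq u\leq c_0^2$, one of the entries of $N$ must therefore reach
modulus $c_0/d$ by time~$\sigma$, while its quadratic variation is at
most~$u$.  From~\eqref{bernstein} we get
\[
  P(Q\leq u)\leq2d^2\exp\bigl(-c_0^2/(2d^2u)\bigr)
  \qquad\text{for }0<u\leq c_0^2.
\]
So $1/Q$ has an exponential tail, uniformly in~$y$, and \eqref{onestep}
holds for small enough~$c_1$.

\step{Step 2: the variation norm.}
For $\delta>0$ let $\sigma_0=0$ and
\[
  \sigma_k=\inf\{t>\sigma_{k-1}\mid\|\bB_{\sigma_{k-1},t}\|=\delta\},
  \qquad Q_k=\int_{\sigma_{k-1}}^{\sigma_k}|B_t|^2\,\dd t,
\]
and let $n_\delta$ be the largest $k$ with $\sigma_k\leq T$.  By the
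strong Markov property, scaling and~\eqref{onestep}, both
$\exp(c_1\delta^4/Q_k)$ and
$\exp\bigl(c_1\delta^2/(\sigma_k-\sigma_{k-1})\bigr)$ have conditional
expectation at most~$2$, given the past at time~$\sigma_{k-1}$.  On the
event $\{n_\delta\geq n,\,X\leq\eps\}$ the Cauchy-Schwarz inequality
gives
\[
  \sum_{k=1}^n\frac1{Q_k}\geq\frac{n^2}\eps
  \qquad\text{and}\qquad
  \sum_{k=1}^n\frac1{\sigma_k-\sigma_{k-1}}\geq\frac{n^2}T.
\]
Markov's inequality, applied to each of the two sums, yields
\[
  P(n_\delta\geq n,\,X\leq\eps)\leq2^n\e^{-c_1\Lambda},
  \qquad\Lambda=n^2\max(\delta^4/\eps,\,\delta^2/T).
\]
Let $\eps\leq1$, $S\geq2T/c_1$ and $n=\lceil S/\delta^2\rceil$.  Then
$n\leq c_1\Lambda/2$, and $\Lambda$ is at least as large as each of
$S^2/\eps$, $\delta^4$ and $S^2/(T\delta^2)$.  Summing over
$\delta\in2^{\mathbb Z}$ we find
\begin{align*}
  &P\bigl(n_\delta\geq S/\delta^2\text{ for some }\delta\in2^{\mathbb Z},
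     \ X\leq\eps\bigr)\\
  &\qquad\leq\sum_{\delta\in2^{\mathbb Z}}
     \exp\Bigl(-\frac{c_1}6\Bigl(\frac{S^2}\eps+\delta^4
       +\frac{S^2}{T\delta^2}\Bigr)\Bigr)
   \leq C\e^{-c_1S^2/(6\eps)}.
\end{align*}

If $\|\bB_{s,t}\|>2\delta$, then $(s,t]$ contains one of the~$\sigma_k$.
A partition of $[0,T]$ thus has at most $n_\delta$ increments with norm
in $(2\delta,4\delta]$.  When $n_\delta<S/\delta^2$ for all
$\delta\in2^{\mathbb Z}$, it follows for $q>2$ that
\[
  \|\bB\|_\qvar^q\leq\sum_{\delta\in2^{\mathbb Z},\ \delta^2<S}
    (4\delta)^qS\delta^{-2}\leq C_qS^{q/2}.
\]
Together with~\eqref{smallball} this proves
\begin{equation}\label{tight}
  \lim_{R\to\infty}\limsup_{\eps\downarrow0}
  \eps\log P_\eps\bigl(\|\bB\|_\qvar>R\bigr)=-\infty
  \qquad\text{for all }q>2.
\end{equation}

\step{Step 3: the upper bound.}
Fix a path $z$ and let
\[
  \Gamma=-\lim_{r\downarrow0}\limsup_{\eps\downarrow0}
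     \eps\log P\bigl(\rho(Z,z)<r,\ X\leq\eps\bigr).
\]
Consider parameters $u_0<\dots<u_n$, vectors $v_1,\dots,v_n\in\R^d$ and a
number $k>0$ such that, for every~$j$,
\begin{equation}\label{cone}
  |y-v_j|\leq k|y|\quad\text{for all $y$ in a neighbourhood of }
  x([u_{j-1},u_j]).
\end{equation}
Put $D_j=m_{u_j}-m_{u_{j-1}}-v_j\otimes(x_{u_j}-x_{u_{j-1}})$ and
$b=\sum_j\|D_j\|_*$.  We show that
\begin{equation}\label{test}
  \Gamma\geq b^2/(2k^2).
\end{equation}

We may assume $b>0$.  The times at which $Z$ is matched with the points
$z_{u_j}$ need not be stopping times, so we round them to the grid
$\eps^2\mathbb Z\cap[0,T]$.  Let $\eps^2\leq r\leq1$, and let $F$ be the
event that $\|\bB_{s,t}\|<r$ for all grid points $s$ and all
$t\in[s,s+\eps^2]$.  By~\eqref{onestep},
\[
  P(F^c)\leq2(1+T\eps^{-2})\,\e^{-c_1r^2/\eps^2},
\]
which is negligible at speed~$1/\eps$.  On $F\cap\{\rho(Z,z)<r\}$,
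rounding the matched times down gives grid points $t_0\leq\dots\leq t_n$
such that $|Z_{t_j}-z_{u_j}|\leq Cr$ and such that $B$ stays within
distance $3r$ of $x([u_{j-1},u_j])$ during $[t_{j-1},t_j]$.  In this step
$C$ does not depend on $r$ or~$\eps$.

Choose orthogonal matrices $O_j$ with $\langle O_j,D_j\rangle=\|D_j\|_*$.
For every deterministic choice of $t_0\leq\dots\leq t_n$, the variable
\begin{align*}
  N&=\sum_j\bigl\langle O_j,\,M_{t_j}-M_{t_{j-1}}
        -v_j\otimes(B_{t_j}-B_{t_{j-1}})\bigr\rangle\\
   &=\sum_j\int_{t_{j-1}}^{t_j}O_j^\top(B_t-v_j)\cdot\dd B_t
\end{align*}
is the final value of a martingale with quadratic variation
$\sum_j\int_{t_{j-1}}^{t_j}|B_t-v_j|^2\,\dd t$.  Let $r$ be small.  For
the grid points found above we have $N\geq b-Cr>0$, and by~\eqref{cone}
the quadratic variation is at most $k^2X$.  Summing \eqref{bernstein}
over all choices of grid points gives
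\[
  P\bigl(\rho(Z,z)<r,\ X\leq\eps\bigr)
  \leq P(F^c)+(1+T\eps^{-2})^{n+1}
     \exp\Bigl(-\frac{(b-Cr)^2}{2k^2\eps}\Bigr),
\]
and \eqref{test} follows.

Condition \eqref{cone} always holds for $v_j=0$ and $k=1$.  Taking the
supremum over partitions we get $\Gamma\geq L(z)^2/2$, also when
$L(z)=\infty$.  Now suppose that $L(z)<\infty$ but that $z$ is not
admissible.  Then there is an interval $[u,u']$ on which $x$ has no zero
and for which
\[
  D=m_{u'}-m_u-\int_u^{u'}x\otimes\dd x\neq0.
\]
Given any $k>0$, every sufficiently fine partition of $[u,u']$ satisfies
\eqref{cone} with $v_j=x_{u_{j-1}}$, and has
$b\geq\|\sum_jD_j\|_*\geq\|D\|_*/2$.  Letting $k\downarrow0$
in~\eqref{test} shows that $\Gamma=\infty$.

\step{Step 4: reduction to simple paths.}
A \emph{whirl} is a piece of path on which $x=0$ and $(\tau,a)$ moves
along a straight line, with increment $(\Delta,\Delta\beta)$ for some
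duration $\Delta>0$ and area velocity $\beta\in\so(d)$.  A \emph{spike}
is a piece on which $\tau$ is constant, $x$ follows a rectifiable,
possibly constant, path $\gamma$ starting at~$0$, and
$\dd a=x\wedge\dd x$.  We call a path \emph{simple} if it consists of $n$
whirls, each followed by a spike.  All spikes except possibly the last
then end at $x=0$.  Simple paths are admissible, and
\begin{equation}\label{simple}
  L(z)=\sum_{j=1}^n\Delta_j\bigl\|\tfrac12\Id+\beta_j\bigr\|_*+\ell,
  \qquad\ell=\sum_{j=1}^n\int|\gamma_j|\,|\dd\gamma_j|.
\end{equation}
We claim that every admissible $z$ is the $\rho$-limit of simple paths
$z^i$ with $\limsup_iL(z^i)\leq L(z)$.

Let $\delta>0$ and choose $\lambda>0$ such that $z$ oscillates by at most
$\delta$ on intervals of length~$\lambda$.  Cut $[0,1]$ into finitely many
closed cells of length at most~$\lambda$.  Mark the point $1$ and, in
each cell which contains a zero of~$x$, the first and the last zero.  Two
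consecutive marks either lie in one cell or have no zero strictly between
them.  In each gap without zeros, add a mark very close to each end point
which is a zero.  We obtain a partition $0=u_0<\dots<u_N=1$ with
\[
  \sum_{k<N}|x_{u_k}|^2\leq\delta^2
\]
in which every interval $[u_{k-1},u_k]$ is free of zeros or has length at
most~$\lambda$.  If $x_1\neq0$, the last interval is free of zeros.

Let $\bar z_k=(\tau_{u_k},0,a_{u_k})$.  On an interval free of zeros,
replace $z$ by the spike which moves radially from $\bar z_{k-1}$ to
$z_{u_{k-1}}$, follows $z$ up to $z_{u_k}$ and, unless $k=N$, returns
radially to~$\bar z_k$.  Radial pieces create no area, and the piece
between $\bar z_k$ and $z_{u_k}$ contributes $|x_{u_k}|^2/2$ to~$L$.  On
the other intervals replace $z$ by the line from $\bar z_{k-1}$
to~$\bar z_k$.  The contribution of this line to $L$ is at most
\[
  \|m_{u_k}-m_{u_{k-1}}\|_*
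  +\tfrac12|x_{u_{k-1}}|^2+\tfrac12|x_{u_k}|^2.
\]
The new path is within distance $3\delta$ of $z$ and has length at most
$L(z)+\delta^2$.  After inserting constant pieces it consists of $n$
lines, each followed by a spike, but some durations $\Delta_j$ may be
zero.  Replace $\Delta_j$ by $(1-\eta)\Delta_j+\eta T/n$, keeping the
area increments and the~$\gamma_j$.  The result is a simple path, and its
position and length have changed by $O(\eta)$.  This proves the claim.

\step{Step 5: the lower bound.}
We show that for admissible $z$ and $r>0$
\begin{equation}\label{lower}
  \liminf_{\eps\downarrow0}\eps\log
  P\bigl(\rho(Z,z)<r,\ X\leq\eps\bigr)\geq-L(z)^2/2.
\end{equation}
By step~4 we can assume that $z$ is simple.  Let
$t_j=\Delta_1+\dots+\Delta_j$, fix $L'>L(z)$ and put $\kappa=L'/\eps$.

For the spikes, choose $\eta>0$ such that $\eta'=\eta\sum_j\int|\dd\gamma_j|$
is less than $L'-L(z)$.  Parametrise $\gamma_j$ on an interval $[-s_j,0]$
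with speed $|\dot\gamma_j|=|\gamma_j|+\eta$.  For large $\kappa$ define
$f_t=\gamma_j(\kappa(t-t_j))$ for $t\in[t_j-s_j/\kappa,t_j]$, and $f_t=0$
outside these intervals.  Then $f$ is Lipschitz, the integrals
$\int|\dot f|\,\dd t$ and $\kappa\int|f|\,\dd t$ do not depend
on~$\kappa$, and
\begin{equation}\label{spikes}
  \kappa\int_0^T|f_t|^2\,\dd t\leq\ell,\qquad
  \frac1\kappa\int_0^T|\dot f_t|^2\,\dd t=\ell+\eta'.
\end{equation}
For the whirls, let
\[
  \Sigma_j=\bigl(\tfrac14\Id-\beta_j^2\bigr)^{1/2},\qquad
  O_j=\Sigma_j^{-1}\bigl(\tfrac12\Id+\beta_j\bigr).
\]
The matrix $\Sigma_j$ is positive definite and commutes with~$\beta_j$.
Hence $O_j$ is orthogonal and
\begin{equation}\label{polar}
  O_j+O_j^\top=\Sigma_j^{-1},\qquad
  \Sigma_jO_j^\top=\tfrac12\Id-\beta_j,\qquad
  \tr\Sigma_j=\bigl\|\tfrac12\Id+\beta_j\bigr\|_*.
\end{equation}
In particular there is a $c>0$ with $y\cdot O_jy\geq c|y|^2$ for all $y$
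and~$j$.

Put $U=B-f$ and $b_t=\dot f_t-\kappa O_jU_t$ for $t\in(t_{j-1},t_j]$.
This drift has linear growth, so Girsanov's theorem gives a probability
measure $\tilde P$, equivalent to $P$ on $[0,T]$, under which
$W=B-\int b\,\dd t$ is a Brownian motion.  We have
\[
  \log\frac{\dd\tilde P}{\dd P}
  =\int_0^Tb_t\cdot\dd W_t+\frac12\int_0^T|b_t|^2\,\dd t,
  \qquad\dd U_t=-\kappa O_jU_t\,\dd t+\dd W_t.
\]
In the rest of this step, limits are taken as $\kappa\to\infty$, in
$\tilde P$-probability and uniformly in~$t$.

It\^o's formula gives $\tilde E|U_t|^2\leq C/\kappa$ and, since $U$ is a
centred Gaussian process, $\tilde E|U_t|^6\leq C/\kappa^3$.  It also
gives
\[
  |U_t|^4\leq(2d+4)\int_0^t|U_s|^2\,\dd s
     +4\int_0^t|U_s|^2U_s\cdot\dd W_s.
\]
Doob's inequality now shows that $\|U\|_\infty\to0$ and
$\int_0^tU\otimes\dd W\to0$.  For $t\in[t_{j-1},t_j]$ let
$G_t=\kappa\int_{t_{j-1}}^tU_s\otimes U_s\,\dd s$.  Then
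\[
  \int_{t_{j-1}}^tU_s\otimes\dd U_s+G_tO_j^\top\to0.
\]
Adding the transpose and using It\^o's formula, we get
$O_jG_t+G_tO_j^\top\to(t-t_{j-1})\Id$.  The linear map
$G\mapsto O_jG+GO_j^\top$ is invertible, because
$\langle G,O_jG+GO_j^\top\rangle\geq2c|G|^2$, and by~\eqref{polar} it
sends $\Sigma_j$ to~$\Id$.  Thus $G_t\to(t-t_{j-1})\Sigma_j$, and
\eqref{polar} gives
\begin{equation}\label{whirls}
  \int_{t_{j-1}}^tU_s\wedge\dd U_s\to(t-t_{j-1})\beta_j,\qquad
  \kappa\int_{t_{j-1}}^{t_j}|U_s|^2\,\dd s
    \to\Delta_j\bigl\|\tfrac12\Id+\beta_j\bigr\|_*.
\end{equation}

We now insert $B=f+U$ into $A$, $\kappa X$ and
$\kappa^{-1}\int|b|^2\,\dd t$.  All terms which involve both $f$ and $U$
are bounded by $C\|U\|_\infty$; for $\int f\wedge\dd U$ this follows by
integration by parts.  Hence the uniform distance between $Z$ and the
deterministic path
\[
  t\mapsto\Bigl(t,\ f_t,\ \int_0^t\beta(s)\,\dd s
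     +\int_0^tf_s\wedge\dd f_s\Bigr),
  \qquad\beta(s)=\beta_j\text{ on }(t_{j-1},t_j],
\]
tends to zero.  This path has Fr\'echet distance $O(1/\kappa)$ from~$z$.
Since $O_j$ is orthogonal, \eqref{simple}, \eqref{spikes}
and~\eqref{whirls} also give
\[
  \kappa X\leq L(z)+o(1),\qquad
  \frac1\kappa\int_0^T|b_t|^2\,\dd t\to L(z)+\eta'<L'.
\]
Finally, $\int b\cdot\dd W$ has variance $O(\kappa)$.  With
$\tilde P$-probability tending to one we therefore have $\rho(Z,z)<r$,
$X\leq L'/\kappa=\eps$ and $\log(\dd\tilde P/\dd P)\leq\kappa L'/2$.
Consequently
\[
  P\bigl(\rho(Z,z)<r,\ X\leq\eps\bigr)
  \geq(1-o(1))\,\e^{-L'^2/(2\eps)},
\]
and $L'\downarrow L(z)$ gives~\eqref{lower}.

\step{Step 6: conclusion.}
Let $2<q<p<3$ and $\mathcal K_R=\{z\mid\|\bx\|_\qvar\leq R\}$.  If we
parametrise each path in $\mathcal K_R$ on $[0,1]$ proportionally to
$u+\tau_u+\|\bx|_{[0,u]}\|_\qvar^q$, we obtain an equicontinuous family.
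By the Arzel\`a-Ascoli theorem and~\eqref{interpol}, $\mathcal K_R$ is
compact for~$\rho_p$.  It is then also compact for~$\rho$, and the two
topologies agree on it.  As $\CC_p$ is a countable union of such sets,
both metrics give it the same Borel sets.

a) By \eqref{smallball} and steps 3 and~5, the upper and the lower limit
of $\eps\log P_\eps(\rho(Z,z)<r)$ both tend to $-I(z)$ as $r\downarrow0$.
This gives a weak LDP with rate function~$I$
\citep[theorem~4.1.11]{DZ98}.  The laws are exponentially tight
by~\eqref{tight}, so the full LDP holds and $I$ is good
\citep[lemma~1.2.18]{DZ98}.

b) The lower bound from~a) for the complement of $\mathcal K_R$, together
with~\eqref{tight}, shows that each level set of $I$ lies in
some~$\mathcal K_R$.  It is therefore a compact subset of~$\CC_p$.  A set
which is open or closed in $\CC_p$ agrees on $\mathcal K_R$ with a set of
the same kind in~$\CC$.  Applying a) to the latter set and letting
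$R\to\infty$, with the help of~\eqref{tight}, gives both bounds.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{End Points and Differential Equations}

By the contraction principle, theorem~\ref{main} turns the large
deviations of any continuous function on $\CC_p$ into a shortest path
problem.  We first solve this problem for the end point.

\begin{theorem}\label{endpoint}
  For $\xi\in\R^d$ and $\alpha\in\so(d)$ let
  $K=\frac12(T\,\Id+\xi\otimes\xi)+\alpha$.
  \begin{itemize}
  \item[a)] The laws of $(B_T,A_T)$ under $P_\eps$ satisfy the LDP with
    good rate function
    \[
      J(\xi,\alpha)=\tfrac12\|K\|_*^2-\tfrac18d^2T^2.
    \]
  \item[b)] Write $K=SO$ with $S$ positive definite and $O$ orthogonal.
    Among the curves which end at $(T,\xi,\alpha)$, exactly one
    minimises~$I$.  It consists of a whirl of duration $T$ with area
    velocity $\beta=\frac12(O+O^\top)^{-1}(O-O^\top)$, followed by the
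    spike
    \[
      \gamma(s)=\exp(sO^\top)\,\xi,\qquad-\infty\leq s\leq0.
    \]
  \end{itemize}
\end{theorem}

For $d=2$ the spike is a logarithmic spiral, possibly degenerate, and
\[
  J(\xi,\alpha)=\tfrac12\bigl(T+\tfrac12|\xi|^2\bigr)^2-\tfrac12T^2
     +2\alpha_{12}^2.
\]
The last term agrees with the classical fact that, given $|B|$, the
planar area is a centred Gaussian with variance~$X/4$.  In higher
dimensions the rate is no longer quadratic in~$\alpha$.  For $d=3$, for
instance,
\[
  J(0,\alpha)=\frac12\Bigl(\frac T2+\sqrt{T^2+4(\alpha_{12}^2
     +\alpha_{13}^2+\alpha_{23}^2)}\Bigr)^2-\frac{9T^2}8.
\]

\begin{proof}
The end point is continuous on~$\CC$.  It thus suffices to show that
admissible curves ending at $(T,\xi,\alpha)$ have $L(z)\geq\|K\|_*$, with
equality exactly for the curve in~b).

The symmetric part of $K$ is positive definite, so $K$ is invertible and
has a unique polar decomposition $K=SO$, with $\tr S=\|K\|_*$.  If
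$Ov=\lambda v$ for a complex vector $v\neq0$, then
$v^*Kv=\lambda\,v^*Sv$, and so $\lambda$ has positive real part.  As $O$
is normal, $O+O^\top$ is positive definite.  It also follows that the
Lyapunov equation $GO+O^\top G=H$ has the unique solution
\[
  G=\int_{-\infty}^0\exp(sO^\top)\,H\exp(sO)\,\dd s.
\]
For $H=\Id$ this solution is $\Sigma=(O+O^\top)^{-1}$, which satisfies
$\Sigma O=\frac12\Id+\beta$.  Because
$SO+O^\top S=T\,\Id+\xi\otimes\xi$, we obtain
\begin{equation}\label{lyapunov}
  S=T\Sigma+\int_{-\infty}^0\gamma(s)\otimes\gamma(s)\,\dd s.
\end{equation}

For admissible $z$ put $\hat m=\frac12(x\otimes x+\tau\,\Id)+a$.  Then
$\dd\hat m=\frac12\Id\,\dd\tau+\dd a$ on $\{x=0\}$ and
$\dd\hat m=x\otimes\dd x$ on $\{x\neq0\}$.  By~\eqref{split} we have
$L(z)=\int\|\dd\hat m\|_*$.  If $z$ ends at $(T,\xi,\alpha)$, then
$\hat m$ ends at $K$ and
\[
  L(z)=\int\|\dd\hat m\,O^\top\|_*\geq\tr(KO^\top)=\|K\|_*.
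\]
Equality holds if and only if the measure $\dd G=\dd\hat m\,O^\top$ takes
symmetric, positive semidefinite values.

For the curve in b) we have $\dd G=\Sigma\,\dd\tau$ on the whirl and
$\dd G=\gamma\otimes\gamma\,\dd s$ on the spike, which is rectifiable.
By~\eqref{lyapunov} its $\hat m$ ends at $SO=K$.  So this curve has the
required end point and attains equality.

Conversely, assume equality.  On $\{x=0\}$ we have
$\dd G\,O+O^\top\dd G=\Id\,\dd\tau$, whence $\dd G=\Sigma\,\dd\tau$ and
$\dd a=\beta\,\dd\tau$.  On $\{x\neq0\}$ the measure
$\dd G=x\otimes(O\,\dd x)$ is positive semidefinite, so
$\dd x=O^\top x\,\dd s$ for the measure $\dd s=|\dd x|/|x|$.  In
particular $|x|$ cannot decrease, and $x$ never returns to~$0$ after
leaving it.  Hence $z$ is a single whirl with velocity~$\beta$, followed
by the solution of $\dot\gamma=O^\top\gamma$ which ends at~$\xi$.
\end{proof}

Since $\|K\|_*\geq\tr K=\frac12(Td+|\xi|^2)$, with equality only for
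symmetric~$K$, the function $J$ vanishes only at $(0,0)$.  By part~b) the
only zero of $I$ is then the curve $t\mapsto(t,0,0)$.

We turn to differential equations.  Let $V_0,\dots,V_d$ be smooth vector
fields on~$\R^k$ which are bounded together with all their derivatives,
and let $Y$ solve the Stratonovich equation
\[
  \dd Y_t=V_0(Y_t)\,\dd t+\sum_{i=1}^dV_i(Y_t)\circ\dd B^i_t,
  \qquad Y_0=y_0\in\R^k.
\]
Let $h\colon[0,T]\to\R^d$ be absolutely continuous with $h_0=0$ and
$\dot h\in L^2$, and let $y^h$ solve the ordinary differential equation
in which $B$ is replaced by~$h$.  Fix $p\in(2,3)$ and write
$V=(V_1,\dots,V_d)$.  For $z\in\CC_p$ consider the rough differential
equation
\begin{equation}\label{rde}
  \dd y=V_0(y)\,\dd\tau+V(y)\,\dd(h\circ\tau)+V(y)\,\dd\bx,
\end{equation}
started at~$y_0$.  We use the following facts from
\citet[chapters 12 and~17]{FV10}.  The equation has a unique solution,
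which commutes with reparametrisation.  In the uniform norm this solution
depends continuously on $\bx$ in $p$-variation and on $(\tau,h\circ\tau)$
in $p'$-variation, where $p'>1$ is such that $1/p+1/p'>1$.  If $\tau_t=t$
and $\bx$ is a continuous semimartingale with its area, the solution is
almost surely the Stratonovich one.  We denote the curve $(\tau,y)$
by~$\Phi(z)$.

\begin{theorem}\label{sde}
  Under these assumptions, and conditionally on
  $\int_0^T|B_t-h_t|^2\,\dd t\leq\eps$, the laws of the graph
  $(t,Y_t)_{0\leq t\leq T}$ satisfy the LDP for the Fr\'echet distance,
  with good rate function
  \[
    \zeta\mapsto\inf\bigl\{\tfrac12L(z)^2-\tfrac18d^2T^2\bigm|
      z\text{ admissible},\ \Phi(z)=\zeta\bigr\}.
  \]
  This function vanishes only at the graph of~$y^h$.  In particular, for
  every $\delta>0$ there is a $c>0$ such that the conditional probability
  of $\|Y-y^h\|_\infty\geq\delta$ is at most $\e^{-c/\eps}$ for all
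  small~$\eps$.
\end{theorem}

\begin{proof}
The law of $B-h$ has a density with respect to Wiener measure, and both
the density and its reciprocal have moments of all orders.  By H\"older's
inequality there is, for every $\theta\in(0,1)$, a constant $C$ with
\[
  P(B-h\in F)\leq C\,P(B\in F)^\theta,\qquad
  P(B\in F)\leq C\,P(B-h\in F)^\theta
\]
for all measurable~$F$.  Letting $\theta\uparrow1$ we see that every
family of events has the same upper and lower exponential rates under the
two laws.  Under the present conditioning, the curve $Z^h$ formed from
$B-h$ therefore satisfies the LDP of theorem~\ref{main}.  The graph of
$Y$ is almost surely equal to~$\Phi(Z^h)$.

If $z^n\to z$ in $\CC_p$, we can choose parametrisations with
$\tau^n\to\tau$ uniformly and $d_p(\bx^n,\bx)\to0$.  The paths
$(\tau^n,h\circ\tau^n)$ all have the same total variation and converge
uniformly, so they converge in $p'$-variation.  Thus $\Phi$ is
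continuous, and the contraction principle gives the LDP.  Since $I$ is
good and has the single zero $t\mapsto(t,0,0)$, the new rate function
vanishes only at the graph of~$y^h$.  It is good, and so its infimum over
the closed set of curves with $\|y-y^h\circ\tau\|_\infty\geq\delta$ is
positive.
\end{proof}

\textbf{Example.}  We close with a line integral whose rate function is
not convex and is determined by the shape of a spike.  Let $d=2$ and
\[
  \Psi=\frac12\int_0^T|B_t|^2
     \bigl(B^1_t\,\dd B^2_t-B^2_t\,\dd B^1_t\bigr).
\]
We show that under $P_\eps$ the variable $\Psi$ satisfies the LDP with
good rate function
\begin{equation}\label{dido}
  \psi\mapsto T\sqrt{\pi|\psi|}+\frac\pi2|\psi|.
\end{equation}

The integrand is divergence free, so the It\^o and Stratonovich integrals
agree.  Hence $\Psi$ is the value at $Z$ of the rough integral of a
smooth one-form, which is a continuous function $\Psi(z)$ on~$\CC_p$
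\citep[chapter~10]{FV10}.  Put $v=|x|^2/2$ and $w=2a_{12}$.  The one-form
and its derivative vanish at~$0$, so whirls do not contribute, and
$\Psi(z)=\int v\,\dd w$ for simple paths.  The same formula holds for all
admissible~$z$.  Indeed, the approximations from step~4 lie in a level
set of~$I$, so they converge in~$\CC_p$, and the Stieltjes integrals
converge because the variation of $w$ stays bounded.

On $\{x\neq0\}$ we have $\dd v=x\cdot\dd x$ and
$\dd w=x^1\dd x^2-x^2\dd x^1$, so $|x||\dd x|$ is the Euclidean length
element of the planar curve $(v,w)$.  Deleting the increments of $w$ on
$\{x=0\}$ does not change $\int v\,\dd w$.  It leaves a curve which
starts at $v=0$ and has length $\ell=\int_{\{x\neq0\}}|x||\dd x|$, and
\eqref{split} gives $L(z)\geq T+\ell$.  If $\ell>0$, parametrise this
curve by arc length and let $R=2\ell/\pi$.  Wirtinger's inequality
$\int_0^\ell v^2\,\dd s\leq R^2\int_0^\ell\dot v^2\,\dd s$ yields, as in
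Dido's problem,
\[
  |\Psi(z)|\leq\frac12\int_0^\ell\Bigl(\frac{v^2}R+R\dot w^2\Bigr)\dd s
  \leq\frac R2\int_0^\ell(\dot v^2+\dot w^2)\,\dd s=\frac{\ell^2}\pi.
\]
Therefore $L(z)\geq T+\sqrt{\pi|\Psi(z)|}$ for every admissible~$z$.

To attain equality, let $x$ and $a$ rest at $0$ until time~$T$, and then
follow the spike which is given in polar coordinates by
\[
  |x|^2=2R\sin(2\phi),\qquad0\leq\phi\leq\pi/4.
\]
This is a quarter of Bernoulli's lemniscate.  Along it
$|x||\dd x|=2R\,\dd\phi$, so that $\ell=\pi R/2$, and
$\Psi(z)=\frac12\int|x|^4\,\dd\phi=\pi R^2/4=\ell^2/\pi$.  Its mirror
image gives the opposite sign.  The minimum of $I$ on $\{\Psi=\psi\}$ is
thus $\frac12(T+\sqrt{\pi|\psi|})^2-\frac12T^2$, which is~\eqref{dido}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
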